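# Conditional Mutual Independence under Finite Entropy: Separation and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implications among conditional mutual independencies (CMIs) of discrete random variables are commonly studied under the assumption that all entropies are finite. We show that this assumption changes the answer: some implication holds for every discrete distribution with finite entropy and fails for one with infinite entropy. More generally, consider the condition $\mathbb E\,\varphi(-\log p(X))<\infty$, where $\varphi$ is computable, nondecreasing and doubling. We prove that i) two such conditions give the same implications if and only if their functions $\varphi$ agree up to constant factors; ii) for every unbounded such $\varphi$, and in particular under finite entropy, the implication problem is $\Pi^0_2$-complete, hence strictly harder than the undecidable problem for finite alphabets. Both results hold with at most 115 premises when the groups in a CMI may overlap. They hold for ordinary disjoint conditional independencies when the number of premises is unrestricted.

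## I. Introduction

Except in the Appendix, random variables are discrete, with finite or countably infinite alphabets. We write $\mathbb N=\{0,1,\dots\}$ and $\mathcal N_n=\{1,\dots,n\}$. For $X=(X_1,\dots,X_n)$ and $Q\subseteq\mathcal N_n$, let $X_Q=(X_i,i\in Q)$. The support of $X$ is $\mathcal S_X$, and its *self-information* is the random variable
$$\iota(X)=-\log p(X),$$
with logarithms to base 2. Thus $H(X)=\mathbb E\,\iota(X)$.

**Definition I.1 (CMI).** The CMI $K=(C,\langle Q_1,\dots,Q_k\rangle)$ is *valid* for a distribution if $X_{Q_1},\dots,X_{Q_k}$ are mutually independent given each value of $X_C$ in its support.

As in [1], the sets may overlap. In particular, $(C,\langle Q,Q\rangle)$ says that $X_Q$ is a function of $X_C$, which we write as $X_Q\preceq X_C$. A conditional independency (CI) is a CMI with $k=2$.

**Definition I.2 (Rule).** A *rule* $\Pi\Rightarrow K$ consists of a finite set $\Pi$ of CMIs, called premises, and a CMI $K$. A *counterexample* is a distribution for which all the premises are valid and $K$ is not.

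Guo, Yeung and Guo [1] determined all the rules with one premise that have no counterexample. They assume finite entropies in order to use Shannon's information measures, and they remark that their results do not depend on this. Finite entropy is also built into the theory of entropy functions [2], and finite multiinformation plays the same role in Studený's theory [3]. The following definition lets us compare assumptions of this kind.

**Definition I.3 (Moment Condition).** A *moment function* is a computable nondecreasing function $\varphi:\mathbb N\to\{1,2,\dots\}$ such that $\varphi(2t)\le c_\varphi\varphi(t)$ for some constant $c_\varphi$ and all $t$. For real $t\ge0$, put $\varphi(t)=\varphi(\lceil t\rceil)$. Let $\mathcal D_\varphi$ be the class of distributions with $\mathbb E\,\varphi(\iota(X))<\infty$. A rule is *$\varphi$-sound* if it has no counterexample in $\mathcal D_\varphi$. The set of $\varphi$-sound rules is $\mathcal R_\varphi$.

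The choice $\varphi=1$ gives all discrete distributions, $\varphi(t)=t+1$ gives finite entropy, and $\varphi(t)=(t+1)^2$ gives finite entropy and varentropy. Once several premises are allowed, two questions arise:

1. Does the set of sound rules depend on whether finite entropy is assumed?
2. How hard is it to recognize the rules that are sound under finite entropy?

We answer both. By Theorem V.1, any two moment functions satisfy
$$\mathcal R_\varphi\subseteq\mathcal R_\psi\quad\Longleftrightarrow\quad\varphi=O(\psi).$$
So finite entropy cannot be replaced by any inequivalent moment condition, weaker or stronger, without changing the sound rules. By Theorem V.2, $\mathcal R_\varphi$ is $\Pi^0_2$-complete for every unbounded moment function. Hence, under finite entropy, no algorithm lists the sound rules and no algorithm lists the unsound ones. Both theorems need only rules with at most 115 premises, on an unrestricted number of variables.

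Studený showed that CI implication has no finite characterization [4], and settled the case of two CI premises [5]. For finite alphabets, Abo Khamis, Kolaitis, Ngo and Suciu [6] placed the problem in $\Pi^0_1$. Li proved it undecidable, first with one variable required to be binary [7] and then without that requirement [8]. Kühne and Yashfe [9] obtained undecidability independently. As noted in [8], the instances there force finite alphabets, so they do not distinguish the classes considered here. Unconditional information inequalities have recently been shown undecidable as well [10], but a rule derived from such an inequality is sound for all discrete distributions (Proposition V.1). Our separating rules are therefore essentially conditional in the sense of [11].

The closest construction to ours is that of [7]. From it we take the use of two independent bipartite graphs as a grid, and the encoding of a label by the position at which an auxiliary bit appears. We also use the AND and OR of two bits, an example familiar from the four-variable problem [12]. The new steps are a simulation of labels that needs no cardinality constraint, and a grid on which a counter forces a prescribed lower bound on the tail of $\iota(X)$.

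Section II collects elementary facts. Section III simulates finite labels by CMIs, and Section IV uses them to control the tails of counterexamples. The main results are proved in Section V and discussed in Section VI. The Appendix treats disjoint CIs and finite multiinformation.

## II. Preliminaries

The first proposition will often be applied under a conditional distribution.

**Proposition II.1.** *If $(Y,Z)\perp Z'$ and $Y\preceq(Z,Z')$, then $Y\preceq Z$.*

*Proof.* Write $Y=g(Z,Z')$ and fix $z'\in\mathcal S_{Z'}$. Every $(y,z)\in\mathcal S_{(Y,Z)}$ occurs together with $z'$, so $y=g(z,z')$. ∎

The next argument goes back to [13].

**Proposition II.2.** *Let $Y\perp Z$, $Y'\perp Z$, $Y'\preceq(Y,Z)$ and $Y\preceq(Y',Z)$. For each $z\in\mathcal S_Z$, the induced map $\sigma_z:\mathcal S_Y\to\mathcal S_{Y'}$ is a probability-preserving bijection. If also $Y\perp Y'$, then $\mathcal S_Y$ is finite.*

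*Proof.* The two functional dependencies give mutually inverse maps. For $y'=\sigma_z(y)$, we have $p(y)p(z)=p(y,y',z)=p(y')p(z)$. If $Y\perp Y'$, every pair $(y,y')$ occurs with some $z$, so $Y$ is uniform. ∎

The following facts are immediate from the definitions.

**Proposition II.3.** *If $Y\preceq X$, then $\iota(Y)\le\iota(X)$. A moment function is bounded by a polynomial and satisfies $\varphi(s+t)\le c_\varphi(\varphi(s)+\varphi(t))$.*

A set is in $\Pi^0_2$ if it has the form $\{e:\forall y\,\exists z\ \theta(e,y,z)\}$ with $\theta$ decidable. It is *$\Pi^0_2$-complete* if, in addition, every such set many-one reduces to it. Such a set is neither recursively enumerable nor the complement of a recursively enumerable set [14].

**Definition II.1.** A *machine* $M$ is a deterministic Turing machine with one tape, whose cells are indexed by $\mathbb N$. It starts at cell 0 with an infinite binary word on the tape, and it halts if it tries to leave the tape. It *accepts* a sequence $\nu_0<\nu_1<\cdots$ in $\mathbb N$ if it never halts on the word whose ones are exactly at positions $\nu_0,\nu_1,\dots$.

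## III. Simulation of Labels by CMIs

A CMI cannot refer to the values of a random variable. In this section we show that a rule can nevertheless impose an arbitrary relation on finite-valued functions of the variables (Theorem III.1). The number of premises will not depend on the ranges of these functions.

**Definition III.1.** A *labelled system* $\Sigma$ consists of

- a finite set $\Pi_0$ of CMIs on $X=(X_1,\dots,X_n)$;
- sets $S_1,\dots,S_m\subseteq\mathcal N_n$, finite sets $\Lambda_1,\dots,\Lambda_m$, and a relation $R\subseteq\Lambda_1\times\cdots\times\Lambda_m$;
- an integer $1\le q\le m$ such that $S_c=\{c\}$ and $\Lambda_c=\{0,1\}$ for $c\le q$.

A *solution* is a distribution for which $\Pi_0$ is valid, together with maps $\lambda_\ell$, called *labels*, such that
$$\lambda(X):=\big(\lambda_1(X_{S_1}),\dots,\lambda_m(X_{S_m})\big)\in R$$
with probability 1, and $\lambda_c(X_c)$ is a fair bit for every $c\le q$. We call $X_1,\dots,X_q$ the *coins*. A solution is *plain* if $X_c=\lambda_c(X_c)$ for every $c\le q$.

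We now construct a rule from $\Sigma$. Introduce variables $T,T_1,\dots,T_q,U$, and put $W=(X,T,T_1,\dots,T_q)$. There are $m+q+2$ *views* $e$. Each consists of a part $W_e$ of $W$, a finite set $\Lambda_e$, and a map $v_e:R\times\{0,1\}\to\Lambda_e$:

| $e$ | $W_e$ | $\Lambda_e$ | $v_e(r,j)$ |
|---|---|---|---|
| $\ell$, for $\ell\le m$ | $X_{S_\ell}$ | $\Lambda_\ell$ | $r_\ell$ |
| $c^+$, for $c\le q$ | $T_c$ | $\{0,1\}$ | $r_c\oplus j$ |
| $\mathsf X$ | $X$ | $R$ | $r$ |
| $\mathsf T$ | $T$ | $\{0,1\}$ | $j$ |

Introduce further variables $U_\rho$ for $\rho\in R\times\{0,1\}$, $V_r$ for $r\in R$, and $L_{e,a}$ for each view $e$ and $a\in\Lambda_e$. The premises $\Pi_\Sigma$ are those in $\Pi_0$ and the following.

- **(P1)** $X,T,U$ are mutually independent; $T_c\preceq(T,X_c)$ and $T_c\perp T$ for each $c\le q$; $T_1\perp X_1$; and $T\preceq(T_1,X_1)$.
- **(P2)** $(U_\rho)_\rho\preceq(U,W)$; $U\preceq((U_\rho)_\rho,W)$; and the $U_\rho$ are mutually independent given $W$.
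- **(P3)** For each view $e$: $(L_{e,a})_a\preceq(U,W_e)$; $U\preceq((L_{e,a})_a,W_e)$; and the groups $\big(L_{e,a},(U_\rho:v_e(\rho)=a)\big)$, $a\in\Lambda_e$, are mutually independent given $W$.
- **(P4)** $(V_r)_r\preceq(T,X)$; $T\preceq((V_r)_r,X)$; and the groups $(V_r,L_{\mathsf X,r},U_{(r,0)},U_{(r,1)})$, $r\in R$, are mutually independent given $X$.
- **(P5)** $L_{\mathsf T,0}\perp L_{\mathsf T,1}\mid U$.

The conclusion $K_\Sigma$ is $L_{\mathsf T,0}\perp L_{\mathsf T,1}$. Counting gives
$$|\Pi_\Sigma|\le|\Pi_0|+3m+5q+16.\tag{1}$$

**Lemma III.1.** *Every plain solution of $\Sigma$ extends to a counterexample to $\Pi_\Sigma\Rightarrow K_\Sigma$ with self-information $\iota(X)+2$.*

*Proof.* Let $T,U$ be fair bits with $X,T,U$ mutually independent, and let $T_c=T\oplus X_c$. Then (P1) holds. Put $\rho^*=(\lambda(X),T)$, and note that $v_e(\rho^*)$ is a function of $W_e$. Set
$$U_{\rho^*}=U,\qquad L_{e,v_e(\rho^*)}=U,\qquad V_{\lambda(X)}=T.$$
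Set the remaining $U_\rho,L_{e,a},V_r$ to 0, with one exception: $L_{\mathsf T,0}=1$ when $T=1$.

The functional dependencies in (P2)–(P4) hold by construction. In each of the mutual independencies there, all groups but one are constant once the condition is fixed.

Finally, $L_{\mathsf T,0}=T\vee U$ and $L_{\mathsf T,1}=T\wedge U$. Given $U$, one of them is constant, so (P5) holds. They are dependent, because both are nonconstant and the pair $(0,1)$ does not occur. The full vector determines, and is determined by, $(X,T,U)$. ∎

In the next three lemmas, fix an arbitrary counterexample. Let $\Omega=\mathcal S_U$. By (P1), $U\perp W$, and the values $w$ of $W$ correspond to all pairs $(x,t)\in\mathcal S_X\times\mathcal S_T$. Hence $U_\rho(u,w)$ and $L_{e,a}(u,w_e)$ are defined for every $u\in\Omega$. For $u,u'\in\Omega$, let
$$\Delta(w;u,u')=\{\rho:U_\rho(u,w)\ne U_\rho(u',w)\},$$
$$\Delta_e(w_e;u,u')=\{a:L_{e,a}(u,w_e)\ne L_{e,a}(u',w_e)\}.$$
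These sets are nonempty when $u\neq u'$. We will find one pair $u,u'$ for which all of them are singletons, and read the labels from it.

**Lemma III.2.**

1. *For each $w$, the map $u\mapsto(U_\rho(u,w))_\rho$ is a bijection from $\Omega$ onto a Cartesian product.*
2. *$\Delta_e(w_e;u,u')=v_e(\Delta(w;u,u'))$ for every view $e$.*
3. *For fixed $x,r,u,u'$, the set $\{j:(r,j)\in\Delta((x,t);u,u')\}$ depends on $t$ only through $V_r(t,x)$.*

*Proof.* Part 1 follows from (P2).

For part 2, condition on $W=w$, and let $U^a=(U_\rho:v_e(\rho)=a)$. Each of the families $(U^a)_a$ and $(L_{e,a})_a$ determines $U$, and hence determines the other family. The pairs $(L_{e,a},U^a)$ are mutually independent. By Proposition II.1, $L_{e,a}$ and $U^a$ determine each other.

For part 3, condition on $X=x$. Then
$$(U_{(r,0)},U_{(r,1)})\preceq(T,U)\preceq(V_s,L_{\mathsf X,s})_{s\in R}.$$
By (P4) and Proposition II.1, the left side is a function of $(V_r,L_{\mathsf X,r})$. Since $L_{\mathsf X,r}$ is a function of $U$, the claim follows. ∎

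We call the values $U_\rho(u,w)$ the *$w$-coordinates* of $u$. Let $\mu_{e,w_e,a}(u,u')$ be the point of $\Omega$ whose $w$-coordinates are those of $u'$ when $v_e(\rho)=a$, and those of $u$ otherwise. It exists by part 1. By part 2, it is the unique point that agrees with $u'$ in $L_{e,a}(\cdot,w_e)$ and with $u$ in every other $L_{e,b}(\cdot,w_e)$. So it depends on $w$ only through $w_e$. Such maps are known in universal algebra as decomposition operations [15].

**Lemma III.3.** *Let $s,t\in\mathcal S_T$, $a\in\{0,1\}$ and $u''=\mu_{\mathsf T,s,a}(u,u')$. Then $\Delta_{\mathsf T}(t;u,u'')\subseteq\Delta_{\mathsf T}(t;u,u')$.*

*Proof.* Let $\Theta\subseteq\Omega$ be a level set of $L_{\mathsf T,0}(\cdot,t)$ or of $L_{\mathsf T,1}(\cdot,t)$. It suffices to show that $\Theta$ is closed under $\mu_{\mathsf T,s,a}$. Exchanging the two arguments exchanges $a=0$ and $a=1$, so assume $a=1$.

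Choose $w$ in which $T=s$, and let $x_1,t_1$ be the values of $X_1,T_1$ in $w$. Put $f=\mu_{1,x_1,1}$ and $g=\mu_{1^+,t_1,1}$.

Since $X_1\perp T$, some $w'\in\mathcal S_W$ has $X_1=x_1$ and $T=t$. By Lemma III.2, $\Theta$ is obtained by fixing certain $w'$-coordinates, while $f$ copies each $w'$-coordinate from one of its arguments. Thus $\Theta$ is closed under $f$. Since $T_1\perp T$, it is likewise closed under $g$.

Finally,
$$\mu_{\mathsf T,s,1}(u,u')=f\big(g(u,u'),\,g(u',u)\big).$$
Indeed, whether $r_1=0$ or $r_1=1$, the $w$-coordinate $(r,j)$ of the right side is copied from $u'$ if $j=1$ and from $u$ if $j=0$. ∎

**Lemma III.4.** *There are $u,u'\in\Omega$ and a nonconstant map $\alpha:\mathcal S_T\to\{0,1\}$ such that $\Delta_{\mathsf T}(t;u,u')=\{\alpha(t)\}$ for all $t$.*

*Proof.* Suppose first that, for every pair $u,u'$, the set $\Delta_{\mathsf T}(t;u,u')$ does not depend on $t$. Fix $t^*\in\mathcal S_T$ and let $Z_j=L_{\mathsf T,j}(U,t^*)$. Then $L_{\mathsf T,j}\preceq(Z_j,T)$. As $T\perp U$, we can write
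$$\Pr\{L_{\mathsf T,j}=z\mid U\}=g_j(z,Z_j).$$
Also $Z_0\perp Z_1$, by (P3) and $U\perp W$. Hence (P5) gives
$$\Pr\{L_{\mathsf T,0}=z_0,L_{\mathsf T,1}=z_1\}=\mathbb E[g_0(z_0,Z_0)g_1(z_1,Z_1)]=\Pr\{L_{\mathsf T,0}=z_0\}\Pr\{L_{\mathsf T,1}=z_1\}.$$
This contradicts the failure of $K_\Sigma$.

So there are $u,u',t_0,t_1,j$ with $j\in\Delta_{\mathsf T}(t_1;u,u')\setminus\Delta_{\mathsf T}(t_0;u,u')$. Replace $u'$ by $\mu_{\mathsf T,t_1,j}(u,u')$. By Lemma III.3, the new pair satisfies
$$\Delta_{\mathsf T}(t_1;u,u')=\{j\},\qquad\Delta_{\mathsf T}(t_0;u,u')=\{1-j\}.\tag{2}$$

By Proposition II.2 with $(Y,Y',Z)=(T,T_1,X_1)$, the set $\mathcal S_T$ is finite. Among the pairs satisfying (2), choose one that minimizes $\sum_t|\Delta_{\mathsf T}(t;u,u')|$.

Suppose $\Delta_{\mathsf T}(s;u,u')=\{0,1\}$ for some $s$, and replace $u'$ by $\mu_{\mathsf T,s,0}(u,u')$. The set at $s$ becomes $\{0\}$, so the two points remain distinct. No other set grows, by Lemma III.3. Thus (2) is preserved and the sum decreases, a contradiction. All the sets are therefore singletons, and $\alpha$ is nonconstant by (2). ∎

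**Theorem III.1.** *In every counterexample to $\Pi_\Sigma\Rightarrow K_\Sigma$, the distribution of $X$ admits labels that make it a solution of $\Sigma$. Conversely, every plain solution extends to a counterexample with self-information $\iota(X)+2$.*

*Proof.* The converse is Lemma III.1. For the first claim, fix $u,u',\alpha$ as in Lemma III.4 and drop $u,u'$ from the notation. Lemma III.2(2), for the views $\mathsf X$ and $\mathsf T$, gives
$$\Delta((x,t))=\Delta_{\mathsf X}(x)\times\{\alpha(t)\}.$$

Condition on $X=x$. By Lemma III.2(3), $\alpha(T)$ is a function of $V_r$ for every $r\in\Delta_{\mathsf X}(x)$. If there were two such $r$, then by (P4) $\alpha(T)$ would be independent of itself, and hence constant. This is impossible, since $T\perp X$ and $\alpha$ is nonconstant.

So every $\Delta(w)$ is a singleton in $R\times\{0,1\}$. Define $\lambda_e$ by $\Delta_e(w_e)=\{\lambda_e(w_e)\}$. By Lemma III.2(2), $\lambda(X)\in R$ and
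$$\lambda_{c^+}(T_c)=\lambda_c(X_c)\oplus\alpha(T)\qquad(c\le q).$$
Both $T_c$ and $X_c$ are independent of $T$. Conditioning on $\alpha(T)=0$ and then on $\alpha(T)=1$, we obtain
$$\Pr\{\lambda_c(X_c)=1\}=\Pr\{\lambda_{c^+}(T_c)=1\}=\Pr\{\lambda_c(X_c)=0\}.$$
Hence each coin label is fair. ∎

## IV. Tails of a Counterexample

In this section we associate a rule with each machine, so that the tails of its counterexamples reflect the growth of the accepted sequences (Theorem IV.1). A labelled system will describe a computation on a quarter plane. A counter attached to an even row $k$ will split that row into at least $2^{\nu_k}$ equally likely values.

Let $\Gamma$ be a finite set of *tiles*, with $\Gamma_0,\Gamma^+\subseteq\Gamma$ and $\mathcal W\subseteq\Gamma^4$. A *tiling* is a map $\tau:\mathbb N^2\to\Gamma$ such that $\tau(0,0)\in\Gamma_0$ and
$$\big(\tau(k,j),\tau(k,j+1),\tau(k+1,j),\tau(k+1,j+1)\big)\in\mathcal W\quad\text{for all }k,j.$$
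The *width* of row $k$ is $\inf\{j:\tau(k,j)\notin\Gamma^+\}$, which may be infinite.

**Lemma IV.1.** *From a machine $M$ one can compute $\Gamma,\Gamma_0,\Gamma^+,\mathcal W$ with the following properties.*

1. *If $M$ accepts $(\nu_k)$, there is a tiling in which $\tau(k,j)\in\Gamma^+$ exactly when $j<\nu_k$.*
2. *If all even rows of a tiling have finite width, then the widths of all its rows form a sequence accepted by $M$.*

*Proof.* We use the standard encoding of a computation by tiles (see [16]). The tile at $(k,j)$ records whether $k=0$ and whether $j=0$. It also records the contents of cells $j-1,j,j+1$ at time $k$, with the state attached to the scanned cell and a boundary symbol in place of cell $-1$.

The set $\Gamma_0$ sets both flags, and $\mathcal W$ propagates them. The set $\mathcal W$ also checks that neighboring records agree, that row 0 is the initial configuration on some binary word $x$, that consecutive rows follow the transition function, and that no halting step occurs.

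Add two bits $y(k,j),z(k,j)$ to each tile, subject to the local conditions
$$y(0,j)=x_j,\qquad z(k,0)=1-y(k,0),\qquad z(k,j+1)=z(k,j)(1-y(k,j+1)),$$
$$y(k+1,0)=0,\qquad y(k+1,j+1)=y(k,j+1)(1-z(k,j)).$$
Then $z(k,\cdot)$ marks the positions before the first one of $y(k,\cdot)$, and that one is erased in the next row. Let $\Gamma^+$ consist of the tiles with $z=1$.

Tilings correspond to the words $x$ on which $M$ never halts. The width of row $k$ is the position of the $(k+1)$st one of $x$, or $\infty$ if there is none. Both properties follow. ∎

We now define a labelled system $\Sigma_M$. Its *row variables* are $A_0,A_1,A_2,G_0,G_0',G_1,G_1',F$, and its *column variables* are $B_0,B_1,D_0,D_0',D_1,D_1'$. The nine variables named $G$, $D$ or $F$ are the coins. One should think of $A_0,A_1$ as adjacent even and odd rows, of $B_0,B_1$ as adjacent even and odd columns, and of $A_2$ as $A_0$ with its counter advanced by $F$.

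The set $\Pi_0$ consists of nine CMIs:

- the group of row variables is independent of the group of column variables;
- for $i=0,1$, the variables $A_i,G_i,G_i'$ are mutually independent, and so are $B_i,D_i,D_i'$;
- $A_0\perp F$, $A_2\perp F$, $A_2\preceq(A_0,F)$ and $A_0\preceq(A_2,F)$.

Besides the coin labels there are six labels. For $h\in\{0,1,2\}$ and $i\in\{0,1\}$, the pair $(A_h,B_i)$ carries a label $(\gamma_{h,i},\delta_{h,i})\in\Gamma\times\{0,1\}$, consisting of a tile and a digit.

Let $f$ be the label of $F$. For $h=0,1$, let $\mathrm{up}_h$ be the event that $G_h$ and $G_h'$ both have label 1, and let $\mathrm{bottom}$ be the event that neither $\mathrm{up}_0$ nor $\mathrm{up}_1$ occurs. Define $\mathrm{right}_i$ and $\mathrm{left}$ in the same way from $D_i,D_i'$. The relation $R$ imposes the following.

- **(R1)** $\mathrm{up}_0$ and $\mathrm{up}_1$ do not both occur, nor do $\mathrm{right}_0$ and $\mathrm{right}_1$.
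- **(R2)** If $\mathrm{bottom}$ and $\mathrm{left}$ occur, then $\gamma_{0,0}\in\Gamma_0$.
- **(R3)** If $\mathrm{up}_h$ and $\mathrm{right}_i$ occur, then $(\gamma_{h,i},\gamma_{h,1-i},\gamma_{1-h,i},\gamma_{1-h,1-i})\in\mathcal W$.
- **(R4)** $\gamma_{2,i}=\gamma_{0,i}$ for $i=0,1$.
- **(R5)** If $\mathrm{left}$ occurs and $\gamma_{0,0}\in\Gamma^+$, then $\delta_{0,0}\oplus\delta_{2,0}=f$. If $\mathrm{right}_i$ occurs and $\gamma_{0,1-i}\in\Gamma^+$, then $\delta_{0,1-i}\oplus\delta_{2,1-i}=\delta_{0,i}(1-\delta_{2,i})$.

Condition (R5) is binary addition. Indeed, let $N,N'$ have binary digits $N_j,N'_j$, least significant first, and let $s\ge1$. Then $N'\equiv N+f\pmod{2^s}$ if and only if
$$N_0\oplus N_0'=f,\qquad N_{j+1}\oplus N'_{j+1}=N_j(1-N_j')\quad(j+1<s).\tag{3}$$

**Lemma IV.2.** *If $M$ accepts $(\nu_k)$, then $\Sigma_M$ has a plain solution with*
$$\iota(X)\le\nu_{\kappa+1}+2\kappa+2\kappa'+11,$$
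*where $\kappa$ and $\kappa'$ each take the value $k\in\mathbb N$ with probability $2\cdot3^{-k-1}$.*

*Proof.* Draw $\kappa$, and let $\kappa_0,\kappa_1$ be the even and the odd element of $\{\kappa,\kappa+1\}$. Given $\kappa$, draw the two pairs $(G_i,G_i')$ independently, as follows:

- if $\kappa_i=\kappa\ge1$, the pair is $(1,1)$;
- if $\kappa_i=\kappa+1$, it is uniform on the other three values;
- if $\kappa_i=0$, it is uniform on all four values.

For $k\ge1$ of parity $i$, we have $\Pr\{\kappa=k\mid\kappa_i=k\}=1/4$. So $(G_i,G_i')$ is uniform and independent of $\kappa_i$. Moreover, $\mathrm{up}_i$ implies $\kappa_{1-i}=\kappa_i+1$, and $\mathrm{bottom}$ implies $\kappa_0=0$.

Given these variables, let $N$ be uniform on $\{0,\dots,2^{\nu_{\kappa_0}}-1\}$. Let $F$ be an independent fair bit, and put
$$A_0=(\kappa_0,N),\qquad A_1=\kappa_1,\qquad A_2=\big(\kappa_0,\ (N+F)\bmod2^{\nu_{\kappa_0}}\big).$$
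Independently, draw $\kappa'$ and the column coins in the same way, and put $B_i=\kappa_i'$. All the CMIs in $\Pi_0$ are valid.

Take the tiling $\tau$ of Lemma IV.1(1). Set $\gamma_{0,i}=\gamma_{2,i}=\tau(\kappa_0,B_i)$ and $\gamma_{1,i}=\tau(\kappa_1,B_i)$. For $h=0,2$, let $\delta_{h,i}$ be digit number $B_i$ of the second component of $A_h$, and let $\delta_{1,i}=0$. Then (R1)–(R4) hold by construction, and (R5) follows from (3).

Each point of the support has probability at least
$$\frac{2\cdot3^{-\kappa-1}}{12}\cdot\frac{2^{-\nu_{\kappa_0}}}{2}\cdot\frac{2\cdot3^{-\kappa'-1}}{12}.$$
Since $\nu_{\kappa_0}\le\nu_{\kappa+1}$, the bound follows. ∎

**Lemma IV.3.** *For every solution of $\Sigma_M$, there is a random sequence $(\nu_k)$, accepted by $M$ with probability 1, such that for all $k$ and $s$,*
$$\Pr\{\nu_k\ge s\}\le6\cdot3^k\Pr\{\iota(X)\ge s\}.$$

*Proof.* The event $\mathrm{up}_i$ has probability $1/4$ and is independent of $A_i$. By (R1), $\mathrm{bottom}$ has probability $1/2$. The same holds for columns. Also, a row event and a column event of positive probability occur together with positive probability.

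*Columns.* Choose $b_0$ with $\Pr\{B_0=b_0,\mathrm{left}\}>0$. Given $b_j\in\mathcal S_{B_i}$, where $i=j\bmod2$, choose $b_{j+1}$ with
$$\Pr\{B_i=b_j,\ B_{1-i}=b_{j+1},\ \mathrm{right}_i\}>0.$$
This is possible because $\mathrm{right}_i$ is independent of $B_i$. For $a\in\mathcal S_{A_h}$, the labels of $(a,b_0),(a,b_1),\dots$ form an infinite *tile word* and an infinite *digit word*. Let $\nu(a)$ be the number of leading tiles in $\Gamma^+$.

*The counter.* We claim that
$$\nu(a)\le-\log\Pr\{A_0=a\}\qquad(a\in\mathcal S_{A_0}).\tag{4}$$
By Proposition II.2, each $z\in\mathcal S_F$ gives a probability-preserving bijection $\sigma_z:\mathcal S_{A_0}\to\mathcal S_{A_2}$. By (R4), it preserves tile words. Let $s$ be an integer with $1\le s\le\nu(a)$. By (R5) and (3), passing from $a$ to $\sigma_z(a)$ adds the label of $z$, modulo $2^s$, to the number formed by the first $s$ digits.

Choose $z_0,z_1$ with labels $0,1$, and let $\pi=\sigma_{z_0}^{-1}\circ\sigma_{z_1}$. Then $\pi$ preserves probabilities and tile words, and adds 1 to this number. So $a,\pi(a),\dots,\pi^{2^s-1}(a)$ are distinct and equally likely. Hence $\Pr\{A_0=a\}\le2^{-s}$, which proves (4).

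*Rows.* Define a Markov chain $a_0,a_1,\dots$ as follows. Draw $a_0$ from the distribution of $A_0$ given $\mathrm{bottom}$. For $i=k\bmod2$, draw $a_{k+1}$ from the distribution of $A_{1-i}$ given $A_i=a_k$ and $\mathrm{up}_i$.

By (R2) and (R3), the tile words of $a_0,a_1,\dots$ form a tiling. By (4), its even rows have finite width. By Lemma IV.1(2), $M$ accepts the sequence $\nu_k=\nu(a_k)$.

We show by induction that
$$\Pr\{a_k=a\}\le2\cdot3^k\Pr\{A_{k\bmod2}=a\}.\tag{5}$$
For $k=0$, this holds because $\mathrm{bottom}$ has probability $1/2$. If it holds for $k$, and $i=k\bmod 2$, then
$$\Pr\{a_{k+1}=a'\}=\sum_a\Pr\{a_k=a\}\frac{\Pr\{A_i=a,A_{1-i}=a',\mathrm{up}_i\}}{\Pr\{A_i=a\}/4}\le8\cdot3^k\Pr\{A_{1-i}=a',\mathrm{up}_i\}.$$
The event $\mathrm{up}_i$ excludes $\mathrm{up}_{1-i}$, so the last probability is at most $\frac34\Pr\{A_{1-i}=a'\}$. This proves (5).

For even $k$, (4), (5) and $\iota(A_0)\le\iota(X)$ give $\Pr\{\nu_k\ge s\}\le2\cdot3^k\Pr\{\iota(X)\ge s\}$. For odd $k$, use $\nu_k<\nu_{k+1}$. ∎

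From now on, $\iota$ denotes the self-information of all the variables of a rule.

**Theorem IV.1.** *From a machine $M$ one can compute a rule $\Pi_M\Rightarrow K_M$, with at most 115 premises and a CI as its conclusion, such that the following hold.*

1. *For every counterexample, there is a random sequence $(\nu_k)$, accepted by $M$ with probability 1, such that $\Pr\{\nu_k\ge s\}\le6\cdot3^k\Pr\{\iota\ge s\}$ for all $k,s$.*
2. *If $M$ accepts $(\nu_k)$ and $\varphi$ is a moment function with $\sum_k3^{-k}\varphi(\nu_k)<\infty$, then there is a counterexample in $\mathcal D_\varphi$.*

*In particular, there is no counterexample with finite alphabets.*

*Proof.* Apply Theorem III.1 to $\Sigma_M$. Here $|\Pi_0|=9$, $m=15$ and $q=9$, so (1) gives 115.

Part 1 follows from Lemma IV.3, since $\iota\ge\iota(X)$.

For part 2, Lemma IV.2 yields a counterexample with $\iota\le\nu_{\kappa+1}+2\kappa+2\kappa'+13$. By hypothesis, $\mathbb E\,\varphi(\nu_{\kappa+1})<\infty$. Also $\mathbb E\,\varphi(2\kappa+2\kappa'+13)<\infty$, since $\varphi$ is polynomially bounded and $\kappa,\kappa'$ are geometric. By Proposition II.3, $\mathbb E\,\varphi(\iota)<\infty$.

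Finally, $\nu_k\ge k$, so part 1 shows that $\iota$ is unbounded in every counterexample. ∎

## V. Implication under a Moment Condition

We first record a class of rules for which moment conditions do not matter. We then compare the sets $\mathcal R_\varphi$ in Theorem V.1 and determine their complexity in Theorem V.2.

For a distribution with finite support and $K=(C,\langle Q_1,\dots,Q_k\rangle)$, let
$$J(K)=\sum_{i=1}^kH(X_{Q_i}\mid X_C)-H(X_{Q_1},\dots,X_{Q_k}\mid X_C).$$
The following is a routine truncation argument, for which we claim no novelty.

**Proposition V.1.** *Suppose that, for some constant $\beta$, the inequality $J(K)\le\beta\sum_{K'\in\Pi}J(K')$ holds for all distributions with finite support. Then $\Pi\Rightarrow K$ has no discrete counterexample.*

*Proof.* Let $p$ satisfy $\Pi$. Take finite sets $E_N$ increasing to its support, and let $p_N=p(\cdot\mid E_N)$.

Consider a premise $K'=(C,\langle Q_1,\dots,Q_k\rangle)$, and put $Q=\bigcup_iQ_i$. Bound each $H(X_{Q_i}\mid X_C)$ under $p_N$ by the cross entropy with respect to $p$. Since $p$ satisfies $K'$, this gives
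$$J_{p_N}(K')\le\mathbb E_{p_N}\log\frac{p_N(X_Q\mid X_C)}{p(X_Q\mid X_C)}\le D(p_N\|p)=-\log p(E_N)\to0.$$
Hence $J_{p_N}(K)\to0$. This quantity is the average relative entropy between the conditional joint distribution of the groups of $K$ and the product of their conditional distributions. By Pinsker's inequality and $p_N\to p$, the CMI $K$ is valid for $p$. ∎

Because the polymatroid cone is polyhedral, every rule that follows from the basic inequalities has such a constant $\beta$ (see [17]). This covers the rules of [1]. In general the situation is quite different.

**Theorem V.1.** *Let $\varphi,\psi$ be moment functions. Then $\mathcal R_\varphi\subseteq\mathcal R_\psi$ if and only if $\varphi=O(\psi)$. If $\varphi\ne O(\psi)$, then $\mathcal R_\varphi\setminus\mathcal R_\psi$ contains a rule with at most 115 premises.*

*Proof.* If $\varphi=O(\psi)$, then $\mathcal D_\psi\subseteq\mathcal D_\varphi$, and so $\mathcal R_\varphi\subseteq\mathcal R_\psi$.

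Otherwise $\varphi/\psi$ is unbounded. By search, compute $0<t_1<t_2<\cdots$ with $\varphi(t_j)\ge9^j\psi(t_j)$. Let $k_j=j+\lceil\log_3\psi(t_j)\rceil$. These integers are strictly increasing, and
$$3^j\psi(t_j)\le3^{k_j}<3^{j+1}\psi(t_j)\qquad(j\ge1).\tag{6}$$
Put $t_0=k_0=0$, and define $\nu_k=k+t_j$ for $k_j\le k<k_{j+1}$. This sequence is strictly increasing and computable. Let $M$ compare its input with the corresponding binary word and halt at the first difference. Then $M$ accepts this sequence and no other.

By Proposition II.3 and (6),
$$\sum_k3^{-k}\psi(\nu_k)\le c_\psi\sum_k3^{-k}\psi(k)+\frac32c_\psi\sum_j3^{-k_j}\psi(t_j)<\infty.$$
By Theorem IV.1(2), the rule $\Pi_M\Rightarrow K_M$ is not $\psi$-sound.

Now take any counterexample. The random sequence in Theorem IV.1(1) must equal $(\nu_k)$. Since $\nu_{k_j}\ge t_j$, we get $\Pr\{\iota\ge t_j\}\ge3^{-k_j}/6$. By (6),
$$\mathbb E\,\varphi(\iota)\ge\frac{\varphi(t_j)}{6\cdot3^{k_j}}\ge\frac{3^j}{18}\qquad\text{for every }j\ge1.$$
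So no counterexample lies in $\mathcal D_\varphi$, and the rule is $\varphi$-sound. ∎

**Corollary V.1.**

1. *Some rule holds for all discrete distributions with finite entropy and fails for one with infinite entropy.*
2. *For some discrete distribution, no distribution with finite entropy has the same set of valid CMIs.*
3. *The conditions $\mathbb E\,\iota^s<\infty$, for real $s>0$, give pairwise distinct sets of sound rules.*

*Proof.* For part 1, take $\varphi(t)=t+1$ and $\psi=1$. Any counterexample to the resulting rule proves part 2. For part 3, given $s<s'$, choose rationals $s<r<r'<s'$, and take $\varphi(t)=\lceil(t+1)^{r'}\rceil$ and $\psi(t)=\lceil(t+1)^r\rceil$. ∎

**Example V.1.** Let $M$ accept only the sequence $\nu_k=4^k$. By Theorem IV.1(2) with $\varphi=1$, the rule $\Pi_M\Rightarrow K_M$ has a counterexample. By Theorem IV.1(1), every counterexample has entropy at least $4^k/(6\cdot3^k)$ for every $k$, hence infinite entropy.

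We turn to the second question of the Introduction. The upper bound comes from the compactness that a moment bound provides.

**Lemma V.1.** *If $\varphi$ is an unbounded moment function, then $\mathcal R_\varphi\in\Pi^0_2$.*

*Proof.* Fix a rule $\Pi\Rightarrow K$ on $n$ variables, and take every alphabet to be $\mathbb N$. Consider the compact cube with one coordinate $p_S(y)\in[0,1]$ for each $S\subseteq\mathcal N_n$ and $y\in\mathbb N^S$. Write $p=p_{\mathcal N_n}$.

A CMI with $k\ge2$ groups amounts to the computable list of equations
$$\Pr\{X_C=y,\ X_{Q_i}=y_i\text{ for all }i\}\Pr\{X_C=y\}^{k-1}=\prod_i\Pr\{X_C=y,X_{Q_i}=y_i\}.$$
Each probability here is a coordinate, or is 0 if the specified values conflict. CMIs with $k\le1$ impose no equations.

For integers $B,d\ge1$, let $\mathcal F_{B,d}$ be the subset of the cube defined by the following conditions.

1. $p_\emptyset=1$, and for all $S,y$ and $s\in\mathbb N$,
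$$0\le p_S(y)-\sum_{x\in\{0,\dots,2^s-1\}^n:\ x_S=y}p(x)\le B/\varphi(s).$$
2. All the equations of $\Pi$ hold.
3. The two sides of the $d$th equation of $K$ differ by at least $1/B$.
4. Every finite partial sum of $\sum_xp(x)\varphi(-\log p(x))$ is at most $B$, where terms with $p(x)=0$ are zero.

Since $\varphi(s)\to\infty$, condition 1 makes $p$ a probability distribution with marginals $p_S$. So every point of $\mathcal F_{B,d}$ is a counterexample in $\mathcal D_\varphi$.

Conversely, take such a counterexample, and number the values of each $X_i$ in order of nonincreasing probability. Then $X_i\ge2^s$ implies $\iota\ge s$. If $B\ge\mathbb E\,\varphi(\iota)$, Markov's inequality gives condition 1. The counterexample thus lies in $\mathcal F_{B,d}$ for a suitable $d$ and all large $B$. Hence the rule is $\varphi$-sound if and only if every $\mathcal F_{B,d}$ is empty.

The complement of $\mathcal F_{B,d}$ is a union of rational open boxes that can be enumerated from the rule, $B$ and $d$. This is clear for conditions 1–3. For condition 4, it follows from the expansion into nonnegative terms
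$$p\,\varphi(-\log p)=p\,\varphi(0)+\sum_{s\ge0}(\varphi(s+1)-\varphi(s))\,p\,\mathbf 1\{p<2^{-s}\}.$$
By compactness, $\mathcal F_{B,d}$ is empty if and only if finitely many of these boxes cover the cube. Whether a given finite list of boxes covers the cube is decidable. Soundness therefore has the required form $\forall\exists$. ∎

**Theorem V.2.** *For every unbounded moment function $\varphi$, the set $\mathcal R_\varphi$ is $\Pi^0_2$-complete. In particular, CMI implication for discrete random variables with finite entropy is $\Pi^0_2$-complete. Hardness holds for rules that have at most 115 premises and no counterexample with finite alphabets.*

*Proof.* Membership is Lemma V.1. Let $E=\{e:\forall y\,\exists z\ \theta(e,y,z)\}$, with $\theta$ decidable.

Given $e$, construct the following machine $M_e$. It searches its input $x$ for the first one. If it finds it at position $y$, it tests $z=0,1,\dots$ in turn, and halts as soon as $x_{y+z}=0$ or $\theta(e,y,z)$ holds. The accepted sequences are exactly $\nu_k=y+k$, for those $y$ such that $\theta(e,y,z)$ fails for every $z$.

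If $e\in E$, no sequence is accepted. By Theorem IV.1(1), the rule $\Pi_{M_e}\Rightarrow K_{M_e}$ has no counterexample.

If $e\notin E$, some sequence $\nu_k=y+k$ is accepted. Since $\varphi$ is polynomially bounded, Theorem IV.1(2) gives a counterexample in $\mathcal D_\varphi$.

This reduces $E$ to $\mathcal R_\varphi$. The rules used have the stated properties by Theorem IV.1. ∎

## VI. Conclusion and Discussion

We have shown that finite entropy is a substantive hypothesis in the implication problem for CMIs. The sound rules determine a moment function up to constant factors, and for every unbounded moment function they form a $\Pi^0_2$-complete set. Three remarks on the scope of these results follow.

- For finite alphabets, an unsound rule can always be refuted by exhaustive search [6]. Under finite entropy, no algorithmically checkable system of finite certificates refutes exactly the unsound rules. Even an oracle for the finite-alphabet problem does not decide soundness, since a $\Pi^0_2$-complete set is not computable from a $\Pi^0_1$ set [14].
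- The bound on the number of premises in Theorem V.2 relies on CMIs with many groups. For a bounded number of CIs, one can merge variables that occur in the same positions, which leaves only finitely many rules. We have not optimized the constant 115, and our rules have many variables. We do not know the least number of variables for which finite entropy matters.
- Conditions that are not doubling, such as finite Rényi entropy of order less than 1, are outside Theorem V.1. For finite multiinformation, the Appendix proves separation and hardness, but no upper bound.

## Appendix: Disjoint Statements and Finite Multiinformation

A CI is *disjoint* if its three index sets are pairwise disjoint. Random variables with values in arbitrary measurable spaces have *finite multiinformation* if their joint distribution has finite relative entropy with respect to the product of their marginals [3]. Li [7] showed how to remove overlaps by introducing copies of the variables. We need a version of this reduction that respects our classes of distributions.

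**Proposition A.1.** *From a rule whose conclusion is a CI, one can compute a rule consisting of disjoint CIs with the following properties.*

1. *For every moment function $\varphi$, the new rule is $\varphi$-sound if and only if the original rule is.*
2. *The new rule holds for all distributions with finite multiinformation, discrete or not, if and only if the original rule is sound under finite entropy.*

*Proof.* First replace each premise $(C,\langle Q_1,\dots,Q_k\rangle)$ by the equivalent CIs $X_{Q_j}\perp X_{Q_1\cup\dots\cup Q_{j-1}}\mid X_C$, for $2\le j\le k$.

Introduce variables $Y_i^a$ for $i\in\mathcal N_n$ and $a\in\{1,2,3\}$. Translate each statement $X_A\perp X_B\mid X_C$ into $Y_A^1\perp Y_B^2\mid Y_C^3$. For all $i$ and $a\ne b$, add the premise that $Y_i^a$ is independent of all the remaining variables given $Y_i^b$.

A counterexample $X$ to the original rule gives the counterexample $Y_i^a=X_i$, with the same self-information. If its entropy is finite, so is its multiinformation.

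Conversely, let $Y$ be a counterexample to the new rule. Complete all $\sigma$-fields, and let $\mathcal G_i=\bigcap_a\sigma(Y_i^a)$. For a bounded function $f$ of $Y_i^a$, let $\bar f$ be its conditional expectation given all the other variables.

By the added premises, $\bar f$ is measurable with respect to each of the other two copies. These copies are independent given $Y_i^a$, so $\bar f$ has conditional variance zero given $Y_i^a$. Hence $\bar f$ is $\mathcal G_i$-measurable.

Let $f=\prod_{i\in A}f_i(Y_i^1)$, $g=\prod_{i\in B}g_i(Y_i^2)$ and $h=\prod_{i\in C}h_i(Y_i^3)$, with bounded factors. Define $\bar f,\bar g,\bar h$ factor by factor, and write $\mathcal G_C=\bigvee_{i\in C}\mathcal G_i$. Each $\mathcal G_i$ is contained in the $\sigma$-field of every copy, so inside an expectation we may replace the factors one at a time. This gives
$$\mathbb E[fgh]=\mathbb E[\bar f\bar g\bar h]=\mathbb E\big[\mathbb E[\bar f\bar g\mid\mathcal G_C]\,\bar h\big]=\mathbb E\big[\mathbb E[\bar f\bar g\mid\mathcal G_C]\,h\big].$$
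Therefore $\mathbb E[fg\mid Y_C^3]=\mathbb E[\bar f\bar g\mid\mathcal G_C]$. A $\mathcal G_i$-measurable factor is unchanged by the bar. It follows that
$$Y_A^1\perp Y_B^2\mid Y_C^3\quad\Longleftrightarrow\quad\mathcal G_A\perp\mathcal G_B\mid\mathcal G_C.$$
So the $\mathcal G_i$ satisfy the original premises and violate the original conclusion.

If $Y$ is discrete, each $\mathcal G_i$ is generated by a function $X_i$ of $Y_i^1$. Then $\iota(X)\le\iota(Y)$, which proves part 1.

If $Y$ has finite multiinformation, every finite partition in $\mathcal G_i$ has entropy at most $I(Y_i^1;Y_i^2)<\infty$. A nonatomic part of positive probability would give partitions of arbitrarily large entropy. So $\mathcal G_i$ is generated by a discrete variable with finite entropy, which proves part 2. ∎

The rules of Theorem IV.1 have CIs as conclusions, so we obtain the following.

**Corollary A.1.** *Theorems V.1 and V.2 hold for rules consisting of disjoint CIs, without the bound on the number of premises. Moreover, some such rule holds for all distributions with finite multiinformation and fails for a discrete distribution, and the implication problem for disjoint CIs under finite multiinformation is $\Pi^0_2$-hard.*
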